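# The Approximation Cost of Restrictions on Partial Derivatives in Multivariate Spline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape restricted spline regression relies on the premise that a true restriction does not lower the order of approximation. With one covariate this is a theorem for monotonicity and convexity. This paper shows that with $d\ge2$ covariates it fails on equidistant grids for every restriction $\partial^pf\ge0$ with $p\neq0$. Over a $C^q$ ball with $q>4+9|p|/2$, the best worst-case order is strictly below $q$. It equals $q-\lambda+O(1/q)$, where $\lambda=|p|-\min\{3,p_1,\dots,p_d\}$. For monotonicity in one covariate, with $d\ge3$ and $q\ge7$, the exact exponent in the supremum norm is $q-1+1/q$. This holds for polynomials, and for splines in the limit of high degree. For large $q$, under a uniform design and normal errors, restricted spline least squares misses the optimal rate of convergence at every mesh with at most $n/\log^2n$ cells.

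JEL Classification: C14.
Keywords: Shape restricted estimation, Sieve method, Monotone approximation, Jackson estimates, Supermodularity.

## 1 Introduction

Monotonicity, concavity in a covariate and supermodularity each fix the sign of a partial derivative. A natural way to use such information is to run least squares over the splines that obey it. Beresteanu (2007) develops this estimator for arbitrary partial derivatives and several covariates.

The case for the estimator has two parts. The members of the sieve should satisfy the restriction everywhere. They should also approximate a $q$ times differentiable function with error $m^{-q}$ on a grid of mesh $1/m$, as unrestricted splines do. The optimal rate of Stone (1982) then follows. Beresteanu argues the second part for one covariate. This paper shows that with more covariates the two parts are incompatible for large $q$, and it measures the gap.

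The univariate theory is well developed. Shisha (1965) preserved the sign of a $k$th derivative by adding a small multiple of $x^k$, at a cost of $k$ orders of approximation. Lorentz & Zeller (1968) and DeVore (1977a, 1977b) removed this cost for monotonicity, and Beatson (1981) removed it for convex splines. Konovalov & Leviatan (2003) showed that $k-3$ orders are lost when $k\ge4$. Kopotun, Leviatan, Prymak & Shevchuk (2011) survey this literature. Meyer (2008) and Lebair & Shen (2015) study the corresponding univariate estimators.

Less is known in several variables. Anastassiou (1991) extends Shisha's device to the plane. Restricting B-spline coefficients, which is stronger than restricting the spline, causes saturation even in one variable (de Boor & Daniel 1974). I know of no earlier result deciding whether DeVore's theorem holds in several variables when the restriction is imposed exactly.

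This paper has three main results.

1. Every restriction $\partial^pf\ge0$ with $p\ne0$ and $d\ge2$ costs $\lambda=|p|-\min\{3,p_1,\dots,p_d\}$ orders of approximation, up to a term $O(1/q)$. In particular, DeVore's theorem fails in the plane.
2. For monotonicity in one covariate, with $d\ge3$ and $q\ge7$, the cost in the supremum norm is exactly $1-1/q$.
3. For large $q$, spline least squares under a true restriction has a slower worst-case rate than spline least squares without it. This remains so if the mesh is chosen from the data within the usual range.

Section 2 defines the sieves and explains the source of the loss. Section 3 states the main results. Section 4 treats combined restrictions and polynomial sieves. Section 5 concludes. Appendix A collects standard tools and Appendix B contains the proofs.

## 2 Restricted Spline Sieves

### 2.1 Definitions

The covariates take values in $\Omega=[0,1]^d$ with $d\ge2$. The smoothness $q$ is an integer, and $\|f\|_{C^j}=\max_{|\alpha|\le j}\sup_\Omega|\partial^\alpha f|$. For a multi-index $p\ne0$ put
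$$k=|p|,\qquad \mu=\min\{3,p_1,\dots,p_d\},\qquad \lambda=k-\mu .$$
Since $d\ge2$, we have $\lambda\ge1$.

**Definition 1** *The cone $K^p$ consists of the functions with $\partial^pg\ge0$ in the sense of distributions on the interior of $\Omega$. The parameter space is $\Im^{p,q}=\{f\in K^p:\|f\|_{C^q}\le1\}$.*

**Definition 2** *$S_{m,l}$ is the space of tensor product splines of degree $l$ with simple knots at the multiples of $1/m$. $D_{m,l}$ is the set of functions that, for some $m'\le m$, are polynomials of degree at most $l$ in each variable on each cell of the grid of mesh $1/m'$. No continuity is required in $D_{m,l}$.*

Upper bounds are proved for $S_{m,l}$ and lower bounds for the larger set $D_{m,l}$. The lower bounds therefore cover multiple knots and any set of constraints that is sufficient for the restriction.

**Definition 3** *The **restricted approximation error** and the **restricted order** are*
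$$e_{m,l}=\sup_{f\in\Im^{p,q}}\ \inf_{g\in S_{m,l}\cap K^p}\|f-g\|_\infty,\qquad \rho(p,q)=\sup\{\rho: e_{m,l}=O(m^{-\rho})\text{ for some }l\}.$$

If $g$ is not required to lie in $K^p$, the order is $q$. Throughout, $c$ and $C$ are positive constants that do not depend on $f$, the mesh or the sample size.

### 2.2 Why a second covariate matters

The following example is informal. Let $h$ be the mesh, let $W(x)=1+(x/h)^2$, and consider
$$\partial_xf(x,y)=a\,\frac{(\Lambda Wy-1)^2}{W}=a(\Lambda^2Wy^2-2\Lambda y)+\frac aW .$$
The first term on the right is a polynomial. The second is a spike of width $h$, which a spline must approximate with some error.

With one covariate, the errors in the derivative can take both signs and cancel on integration. Here $\partial_xf$ vanishes on the curve $y=1/(\Lambda W)$. For large $\Lambda$, the approximation error is nearly the same on this curve as on the line $y=0$. The derivative of a monotone spline can therefore only err upward along that line. When the spike is repeated, these errors add up.

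## 3 Asymptotic Properties

### 3.1 Approximation Power

**Theorem 1** *Let $d\ge2$ and $p\ne0$.*

*(a) If $q>k$, then for every $\epsilon>0$ and all sufficiently large $l$, $\;e_{m,l}\le Cm^{-(q-\lambda)+\epsilon}$.*

*(b) Let $q>4+9k/2$ and put $\tau=9k/(2q-8)<1$. For every $l$ and all large $m$ there is $f\in\Im^{p,q}$ such that*
$$\|f-g\|_2\ge c\,m^{-(q-\lambda+\tau)}\quad\text{for all }g\in D_{m,l}\cap K^p .$$

*Hence $q-\lambda\le\rho(p,q)\le q-\lambda+\tau<q$ whenever $q>4+9k/2$.*

Table 1 lists the leading cases.

Table 1: Orders of approximation lost as $q\to\infty$

| Restriction | $d=1$ (earlier work) | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Monotone in a covariate | 0 | 1 | 1 |
| Convex or concave in a covariate | 0 | 2 | 2 |
| Supermodular in a pair of covariates | – | 1 | 2 |

### 3.2 The Exact Order under Monotonicity

A correction of order $1/q$ is really present, and for monotonicity it can be computed.

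**Theorem 2** *Let $p=(1,0,\dots,0)$.*

*(a) If $d\ge2$ and $q\ge2$, then for every $\epsilon>0$ and all sufficiently large $l$, $\;e_{m,l}\le Cm^{-(q-1+1/q)+\epsilon}$.*

*(b) Let $d\ge3$, $q\ge5$ and $\gamma=\min\{1-1/q,\,(q-4)/3\}$. For every $l$ and all large $m$ there is $f\in\Im^{p,q}$ such that $\|f-g\|_\infty\ge c\,m^{-(q-\gamma)}$ for all $g\in D_{m,l}\cap K^p$.*

*Hence, for $d\ge3$ and $q\ge7$,*
$$\rho(p,q)=q-1+\frac1q .$$

The exponent balances two errors. Divide the monotone direction into intervals of length $\Delta$. If the approximant may move a distance $h\Delta^{q-1}$ from $f$, monotonicity forces a drift of only $h^q$ per interval. The total error $h\Delta^{q-1}+h^q/\Delta$ is smallest when $\Delta\asymp h^{1-1/q}$.

### 3.3 Rate of Convergence

Let $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ are uniform on $\Omega$, the $\varepsilon_i$ are standard normal, and all are independent. Let $\hat f_m$ be any minimizer of the sum of squared residuals over $S_{m,l}\cap K^p$.

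**Theorem 3** *Let $d\ge2$, $p\ne0$, $q>4+9k/2$ and $q\ge d+3k$.*

*(a) Put $\bar\rho=q-\lambda+\tau<q$. For every $l\ge k$ there are $f_n\in\Im^{p,q}$ such that, under $f_n$ and with probability tending to one,*
$$\min_{m:\ m^d\le n/\log^2n}\|\hat f_m-f_n\|_2\ \ge\ c\,n^{-\bar\rho/(2\bar\rho+d)} .$$

*(b) Let $0<\rho<q-\lambda$, let $l$ be sufficiently large, and let $m\asymp n^{1/(2\rho+d)}$. Then $\|\hat f_m-f\|_2=O_P(n^{-\rho/(2\rho+d)})$ uniformly over $\Im^{p,q}$.*

Unrestricted spline least squares attains $n^{-q/(2q+d)}$. By part (a), the restricted estimator falls short even if its mesh is chosen with knowledge of $f$.

The optimal rate can be recovered with two grids. Compute the unrestricted estimator with $m\asymp n^{1/(2q+d)}$. Then project it in $L_2$ on $S_{m'',l}\cap K^p$, with $m''$ so large that $e_{m'',l}\le m^{-q}$. Projection is nonexpansive, so it adds at most $e_{m'',l}$ to the error. Theorems 1 and 2 show how much finer the second grid has to be.

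## 4 Extensions

### 4.1 Combining restrictions

Consider finitely many restrictions $\sigma_\alpha\partial^\alpha f\ge0$, where $\sigma_\alpha=\pm1$ and the multi-indices $\alpha$ are distinct and nonzero. Impose all of them on both $f$ and $g$.

**Corollary 1** *Let $p$ be a restriction of largest order $k$ in the system. The lower bounds of Theorems 1 and 2 for $p$ hold for the system, under the same conditions on $d$ and $q$. If $q>k$, the restricted order of the system is at least $q-k$.*

For functions increasing in every covariate, with $d\ge3$ and $q\ge7$, the order thus lies between $q-1$ and $q-1+1/q$.

### 4.2 Polynomial sieves

Define $e_m^{\rm pol}$ like $e_{m,l}$, with polynomials of degree at most $m$ in place of splines.

**Corollary 2** *Under their respective hypotheses, the upper and lower bounds of Theorems 1 and 2 hold for $e_m^{\rm pol}$ up to a factor $m^{o(1)}$. In particular, if $p=(1,0,\dots,0)$, $d\ge3$ and $q\ge7$, then*
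$$e_m^{\rm pol}=m^{-(q-1+1/q)+o(1)} .$$

For $d=1$, DeVore (1977b) gives $m^{-q}$.

## 5 Concluding Remarks

With several covariates, the approximation power of a restricted sieve cannot be inferred from that of the unrestricted one. For smooth enough classes every sign restriction on a derivative has a cost, and least squares on a single grid inherits it.

The lower bounds are worst-case statements, and the least favorable function depends on the mesh. They do not cover free knots or arbitrary linear spaces. The exact correction term remains open for concavity and supermodularity. For monotonicity it remains open when $d=2$, when $q$ is small, and under $L_2$ loss.

# Appendix

## A Standard Tools

Let $h$ be the reciprocal of an integer and let $r$ be a fixed integer, on which constants may depend. Call $g$ **$h$-smooth** if $\|g\|_{C^j}\le Ch^{-j}$ for $0\le j\le r$.

**(A1)** If $\|f\|_{C^q}\le1$, there is $f_h\in C^\infty$ with $\|f-f_h\|_{C^j}\le Ch^{q-j}$ for $j\le q$, and $\|f_h\|_{C^j}\le C_jh^{-(j-q)_+}$ for all $j$. To obtain it, extend $f$ and convolve with a kernel of high order.

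**(A2)** Let $l\ge r>k$ and $g\in C^r(\Omega)$. There is $s\in S_{m,l}$ with $\|g-s\|_{C^k}\le Cm^{k-r}\|g\|_{C^r}$. The same holds with a polynomial $s$ of degree at most $m$. See Schumaker (1981, Chapters 12–13) and Bagby, Bos & Levenberg (2002).

**(A3)** Let $\|f\|_{C^q}\le C$, and let $g$ be a polynomial of bounded degree on a cube $Z$ of side comparable to $h$. Let $E_Z$ be the average of $|g-f|$ on $Z$. Then
$$\sup_Z|\partial^\alpha(g-f)|\le Ch^{-|\alpha|}(E_Z+h^q),\qquad|\alpha|\le q .$$
This follows by subtracting a Taylor polynomial of $f$ and using equivalence of norms on polynomials.

**(A4)** For a nonempty convex set $\mathcal Z$ in a normed space, the Hahn–Banach theorem gives $\operatorname{dist}(0,\mathcal Z)=\sup_{\|\ell\|\le1}\inf_{z\in\mathcal Z}\ell(z)$.

**(A5)** A semialgebraic family of nonempty sets has a semialgebraic selection. If $u(\vartheta,t)$ is semialgebraic and $t$ is scalar, there is $N$ with the following property. For each $\vartheta$, after removing at most $N$ values of $t$, the function $u(\vartheta,\cdot)$ is $C^{r+1}$, and its derivatives up to order $r+1$ have constant signs on each remaining interval. See van den Dries (1998, Chapters 3, 6 and 7).

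If also $|u|\le C$, then at distance at least $h$ from the ends of such an interval,
$$|u^{(j)}(t)|\le Ch^{-j},\qquad j\le r. \tag{1}$$
Indeed, $|u^{(j)}|$ is monotone, so it is at least $|u^{(j)}(t)|$ on $[t-h,t]$ or on $[t,t+h]$. A $j$th difference over that interval gives (1). This device is familiar from Yomdin (1987).

**Lemma 1** *Let $\rho\le q$. Suppose that for every $r$ and $h$, each $f\in\Im^{p,q}$ is uniformly within $Ch^\rho$ of an $h$-smooth $g\in K^p$. Then $e_{m,l}\le Cm^{-\rho+\epsilon}$ for every $\epsilon>0$ and all large $l$. The same bound holds for $e_m^{\rm pol}$.*

**Proof.** Take $h=1/\lceil m^{1-\delta}\rceil$ and $r\ge(q+k)/\delta$. By (A2) there is $s$ with $\|g-s\|_{C^k}\le Cm^{-q}$. Then $s+Cm^{-q}x^p$ lies in $K^p$ and is within $Cm^{-(1-\delta)\rho}$ of $f$. Choose $\delta$ small. ■

## B Proofs and Technical Notes

### B.1 Proof of Theorem 1(a)

Put $a=h^{q-k}$. By Lemma 1 it suffices to find an $h$-smooth $g\in K^p$ within $Cah^\mu$ of $f$. If $\mu=0$, take $g=f_h+Cax^p$.

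Assume $\mu\ge1$. Let $F=\partial^pf$ on $\Omega$ and $F=0$ elsewhere. Fix a smooth compactly supported $\psi$ equal to one on $[-2,3]^d$. For $x\in\Omega$ define
$$\varphi_x(t)=\psi(t)\prod_i\frac{(x_i-t_i)_+^{p_i-1}}{(p_i-1)!},\qquad Jv(x)=\int\varphi_x(t)v(t)\,dt .$$
Then $\partial^pJv=v$ inside $\Omega$. Since every $p_i\ge\mu$, the derivatives of $\varphi_x$ of order at most $\mu$ are measures of uniformly bounded mass.

*Step 1: the part annihilated by $\partial^p$.* Let $\mathcal T_i$ be Taylor expansion of degree $p_i-1$ at $x_i=0$, and let $\mathcal T_A=\prod_{i\in A}\mathcal T_i$. Then $JF=\prod_i(1-\mathcal T_i)f$. So $f-JF$ is a signed sum of the terms $\mathcal T_Af$ with $A\neq\emptyset$.

The term with $A=\{1,\dots,d\}$ is a polynomial with bounded coefficients, and we keep it. Every other $\mathcal T_A$ uses at most $k-\mu$ derivatives, so replacing $\mathcal T_Af$ by $\mathcal T_Af_h$ costs at most $Cah^\mu$. The resulting sum is $h$-smooth and is annihilated by $\partial^p$.

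It remains to approximate $JF$. As in DeVore (1977a), we separate the places where $F$ is large from those where it is small.

*Step 2: the large part.* Let $\{\chi_j\}$ be a nonnegative partition of unity made of translates of a tensor product bump of width comparable to $h$. Adding a multiple of $a$ to a Taylor polynomial gives a polynomial $T_j$ with $F\le T_j\le F+Ca$ on $\Omega\cap\operatorname{supp}\chi_j$. In this step, norms are suprema over that set.

By compactness, $\int_\Omega\chi_jT_jQ^2\ge ch^d\|T_j\|\|Q\|^2$ for all quadratic polynomials $Q$. If $T_j\neq0$, there is therefore a quadratic $Q_j$ with $\|Q_j\|\le C_1a/\|T_j\|$ such that
$$\delta_j=\chi_j\{T_j(1+Q_j)-F\}1_\Omega$$
is orthogonal to all quadratics. Call $j$ large if $\|T_j\|\ge C_1a$.

For large $j$, the function $\chi_jT_j(1+Q_j)$ is nonnegative and $h$-smooth on $\Omega$, and $|\delta_j|\le Ca$. The Poincaré inequality gives $|J\delta_j(x)|\le Cah^\mu|D^\mu\varphi_x|(B_j)$, where $B_j$ is a ball of radius $Ch$ around the support. These balls have bounded overlap. Replacing $\chi_jF$ by $\chi_jT_j(1+Q_j)1_\Omega$ for all large $j$ thus changes $JF$ by at most $Cah^\mu$.

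*Step 3: the small part.* The remaining indices contribute a function $F_0$ with $0\le F_0\le Ca$. Let $\kappa_h$ be a nonnegative radial mollifier of radius $h$. If $\mu\le2$, replace $F_0$ by $\kappa_h*F_0$. The error is at most $Ca\|\kappa_h*\varphi_x-\varphi_x\|_1\le Cah^\mu$.

If $\mu=3$, consider the functions $\kappa_h*\nu$, where $\nu$ is any measure obtained by moving the mass of $F_0$ a distance at most $h$. They form a convex set of nonnegative $h$-smooth functions. Let $\varphi=\int\varphi_x\,d\ell(x)$, where $\ell$ is a signed measure of total variation at most one. By (A4) it suffices to find, for each such $\varphi$, a measure $\nu$ with
$$\int\varphi\,(\kappa_h*\nu-F_0)\le Cah^3. \tag{2}$$

Put $\Phi=\kappa_h*\varphi$, so that $\|D^3\Phi\|_1\le C$. Write $|\cdot|$ for the largest absolute entry. Move the mass at $t$ to $t+hv(t)$, where $v(t)$ is a signed coordinate vector with $v\cdot\nabla\Phi=-|\nabla\Phi|$. Taylor's formula shows that $\Phi-\varphi$ is a constant multiple of $h^2\sum_i\partial_i^2\Phi$, up to $O(h^3)$ in $L_1$. Hence
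$$\Phi(t+hv(t))-\varphi(t)\le Ch^2|D^2\Phi(t)|-h|\nabla\Phi(t)|+R(t),\qquad\|R\|_1\le Ch^3 .$$
The left side of (2) is therefore at most
$$Cah^3+Cah^2\int_{\{|\nabla\Phi|\le Ch|D^2\Phi|\}}|D^2\Phi| .$$

For smooth compactly supported $u$ on the line and $H>0$,
$$\int_{\{|u|\le H|u'|\}}|u'|\le2^{3/2}H\int|u''| . \tag{3}$$
To see this, put $w=Hu'$. The Lipschitz function $uw/\sqrt{u^2+w^2}$ has derivative
$$\frac{|w|^3|u'|+Hu^3u''}{(u^2+w^2)^{3/2}}$$
where $(u,w)\ne0$, and this derivative integrates to zero.

Applying (3) to each $\partial_i\Phi$ along coordinate lines bounds the integral of $|D^2\Phi|$ above by $Ch$. This proves (2). ■

### B.2 Proof of Theorem 1(b)

Relabel the covariates so that $p_d=\min_ip_i$. Write $x=(x',y)$, $p=(p',p_d)$ and $s=x_1+\dots+x_d$. Put $h=1/m$ and $a=h^{q-k}$. Let $I^p$ integrate $p_i$ times from zero in each $x_i$.

Fix a smooth $\beta(y)\ge0$ that vanishes for $y\le3/5$ and equals one for $y\ge3/4$. This term is needed only for Theorem 3. It suffices to construct $f$ with $\|f\|_{C^q}\le C$, since we may then divide by $C$.

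Let $g\in D_{m,l}\cap K^p$ and $u=g-f$. After subdividing cells, we may assume that the mesh $1/m'$ of $g$ lies in $[h,2h)$.

**Case 1: $p_d\le2$.** Here $p_d=\mu$ and $|p'|=\lambda$. Set
$$M=\lfloor h^{-1+3k/(q-4)}\rfloor,\quad\omega=\pi M,\quad L=\frac1{\omega h},\quad\Lambda=Lh^{-\lambda},\quad W(s)=1+L^2\sin^2\omega s .$$
Since $3k/(q-4)<2/3$, both $M$ and $L$ grow like positive powers of $m$, and $L=o(h^{-\lambda})$.

*Step 1: the function.* Let $f=F+e(s)$, where $e$ is the $k$-fold integral of $a/W$ from zero and
$$F=I^p\{a\Lambda^2W(s)\sin^2\omega y-2a\Lambda\sin\omega y+\beta(y)\}.$$
Then
$$\partial^pf=\frac{a(\Lambda W\sin\omega y-1)^2}{W}+\beta\ge0 .$$

We have $|W^{(j)}|\le Ch^{-j}W$, so $|(1/W)^{(j)}|\le Ch^{-j}$ and $\|e\|_{C^q}\le C$. Also
$$a\Lambda^2L^2\omega^q=h^{-k-2\lambda}L^{4-q}\le C ,$$
so $\|F\|_{C^j}\le C_j\omega^{(j-q)_+}$ for all $j$. Thus $\|f\|_{C^q}\le C$.

*Step 2: the error in the derivative is almost one-sided.* Fix $y_0\in[1/4,1/2]$ with $My_0$ an even integer, and put $\eta=1/(2\Lambda M)=\frac\pi2h^{1+\lambda}$. The function $\Lambda W\sin\omega y-1$ is negative at $y_0$ and nonnegative at $y_0+\eta$. So for every $x'$, $\partial^pf$ vanishes at some $y\in(y_0,y_0+\eta]$.

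A knot above $y_0$ is at distance at least $1/(Mm')>\eta$ from it. The interval $(y_0,y_0+\eta]$ therefore lies in one layer of cells. At the zero of $\partial^pf$ we have $\partial^pu\ge0$.

Let $w(x')=\partial^pu(x',y_0+)$, computed cell by cell. By (A3), on the base of each cell $Z$ of this layer,
$$w\ge-C\eta h^{-k-1}(E_Z+h^q)\ge-Ch^{-\mu}(E_Z+h^q). \tag{4}$$

Fix a smooth $\phi$ with $0\le\phi\le1$, supported in $(1/4,3/4)^{d-1}$ and equal to one on $[1/3,2/3]^{d-1}$. Put $\bar E=h^{d-1}\sum E_Z$, where the sum is over the cells of the layer that meet the support of $\phi$.

The distribution $\partial^{p'}[\partial_y^\mu g(\cdot,y_0+)]$ is a nonnegative measure, so it dominates its part inside the cells. Integration by parts and (A3) give
$$\int\phi w\le\Big|\int\partial^{p'}\phi\;\partial_y^\mu u(\cdot,y_0+)\Big|\le Ch^{-\mu}(\bar E+h^q).$$
Together with (4), this yields
$$\int\phi|w|\le Ch^{-\mu}(\bar E+h^q). \tag{5}$$

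*Step 3: each spike forces an error.* Consider the base of a cell on which $s=x_1+\dots+x_{d-1}+y_0$ takes a value $s_*\in\mathbb Z/M$. On it,
$$w=\partial^pg-\partial^pF-a/W .$$
The first term is a polynomial. The second is within $C_NL^{-N}\omega^k$ of a polynomial of degree $N$, and this is $o(a)$ for a large fixed $N$. Finally, $1/W=(1+\sigma^2)^{-1}+o(1)$ uniformly, where $\sigma=(s-s_*)/h$.

The function $(1+\sigma^2)^{-1}$ is not a polynomial. By compactness in the size and position of the rescaled cell, the average of $|w|$ on this base is at least $ca$. Such bases fill a volume of at least $cMh$ in $[1/3,2/3]^{d-1}$, and $Mh\asymp1/L$. So $\int\phi|w|\ge ca/L$.

Since $L=o(h^{-\lambda})$, (5) now gives $\bar E\ge ch^{q-\lambda}/L$.

The number of admissible $y_0$ is of order $M$. Their layers are disjoint, and their union $U$ has volume of order $1/L$. Hence $\int_U|u|\ge ch^{q-\lambda}L^{-2}$. The Cauchy–Schwarz inequality gives
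$$\|u\|_2\ge ch^{q-\lambda}L^{-3/2}\ge ch^{q-\lambda+\tau}.$$

**Case 2: $p_d\ge3$.** Here $\lambda=k-3$, and the loss has the univariate origin found by Konovalov & Leviatan (2003). Fix a nonzero smooth $b\ge0$ supported in $[-1,1]$. Put $s_0=1+h/2$ and $\delta=\theta h$, with $\theta$ a small constant. Let $f=e(s)+I^p\beta$, where $e$ is the $k$-fold integral of $a\,b((s-s_0)/\delta)$ from zero. Then $f\in K^p$ and $\|f\|_{C^q}\le C_\theta$.

Differentiating $g$ produces polynomial densities on the open faces of the grid, of all dimensions, and normal derivatives of such densities. Since $\nu=\partial^pg$ is a measure, the latter are absent. On every open face $Z$,
$$\int_Z(s-s_0)^2\,d\nu\ge ch^2\nu(Z). \tag{6}$$
At a vertex this holds because $|s-s_0|\ge h/2$. On other faces it follows by compactness, since the density is a nonnegative polynomial of bounded degree.

Take fixed smooth cutoffs $\phi_0,\phi_1$ supported near $(1/d,\dots,1/d)$. Let $\phi_0=1$ near that point, and let $\phi_1=1$ on a neighborhood of the support of $\phi_0$. Integration by parts gives
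$$\int\phi_0\,d\nu\ge ca\delta-C\|u\|_2,\qquad\int\phi_1(s-s_0)^2\,d\nu\le Ca\delta^3+C\|u\|_2 ,$$
with constants independent of $\theta$. For small $\theta$, these bounds and (6) imply $\|u\|_2\ge c_\theta\,ah^3=c_\theta\,h^{q-\lambda}$. ■

### B.3 Proof of Theorem 2(a)

Write $x=(t,y)$ with $t=x_1$. Put
$$\Delta=h^{1-1/q},\qquad E=h^{q-1+1/q}=h\Delta^{q-1}=h^q/\Delta .$$
By Lemma 1 it suffices to find an $h$-smooth $g$, increasing in $t$, within $CE$ of $f$.

A nonnegative partition of unity in $y$ preserves monotonicity in $t$. We may therefore work on one cube $y=y_0+h\xi$, with $\xi\in B=[0,1]^{d-1}$. A dot denotes $\partial_t$.

*Step 1: reduction to a path of polynomials.* Let $V$ be the space of polynomials in $\xi$ of degree below $q$, normed by the Euclidean norm of the coefficients. Let $V_+$ be the cone of those that are nonnegative on $B$. Let $\pi:V\to V$ delete the constant term.

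Let $P(t)\in V$ be the Taylor polynomial of $f_h(t,\cdot)$ at $y_0$, and put $e=f-P$. By (A1), the path $P$ and its derivative $\dot P$ are $h$-smooth, and
$$|e|+|\nabla_\xi e|\le Ch^q,\qquad|\dot e|\le C_0h^{q-1}. \tag{7}$$
Thus $\bar G=\dot P+C_0h^{q-1}$ takes values in $V_+$.

Cover $[0,1]$ by $O(1/\Delta)$ intervals $I$ of length at most $\Delta$, with each point in at most two of them. Take a subordinate nonnegative $\Delta$-smooth partition of unity $\{\phi_I\}$. For each $I$ we construct an $h$-smooth $G_I:I\to V_+$ with
$$\int\phi_I\|G_I-\dot P\|\le CE,\qquad\Big\|\int\phi_I(G_I-\dot P)\Big\|\le Ch^q. \tag{8}$$

Given these, the path $g(t)=P(0)+\int_0^t\sum_I\phi_IG_I$ is $h$-smooth and increasing. Each interval completed before $t$ contributes $O(h^q)$ to $g(t)-P(t)$. At most two other intervals contribute $O(E)$ each. Hence $|g-f|\le CE$, as required.

*Step 2: duality.* Fix $I$ and write $\phi=\phi_I$. Call $G:I\to V_+$ admissible if it is $h$-smooth and satisfies the first bound in (8), with fixed large constants. The admissible paths form a convex set. By (A4), it suffices to find, for each linear functional $\ell$ on $V$ with $\|\ell\|\le1$, an admissible $G$ with
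$$\int\phi\,\ell(G-\dot P)\le Ch^q. \tag{9}$$
If $\ell(1)\le0$, take $G=\bar G$, which is admissible because $h^{q-1}\Delta\le E$. Assume from now on that $\ell(1)>0$.

*Step 3: a semialgebraic saddle point.* The coefficient of $\xi^j$ in $\dot P$ is $h^{|j|}$ times a function with $q-1-|j|$ bounded derivatives in $t$. Taylor expansion therefore gives a polynomial path $R:I\to\pi V$, of degree below $q$, with
$$\|\pi\dot P(t)-R(t)\|\le K:=Ch\Delta^{q-2}.$$

For $U\in V$ and a probability measure $\nu$ on $B$, put
$$H(U,\nu)=\ell(U)-\ell(1)\int U\,d\nu .$$
Adding a constant to $U$ does not change $H$. For each $t$, minimize $H$ over $\{U\in\pi V:\|U-R(t)\|\le K\}$ and maximize it over $\nu$. The minimax theorem gives a saddle point $(U_t,\nu_t)$. By Carathéodory's theorem we may take
$$\nu_t=\sum_{i=1}^{\dim V}w_i(t)\,\delta_{\xi_i(t)} .$$

Let $Q(t)=U_t-\min_BU_t$, which lies in $V_+$. The saddle point inequalities give
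$$\ell(Q(t))=H(U_t,\nu_t)\le H(\pi\dot P(t),\nu_t)=\ell(\dot P(t))-\ell(1)\int\dot P(t)\,d\nu_t. \tag{10}$$

The set of such saddle points is semialgebraic in $t$, $K$, $\ell$ and the coefficients of $R$. Apply (A5) with everything but $t$ as a parameter. We obtain a selection and a set $\Sigma\subset I$ of boundedly many points, including the ends of $I$, with two properties:

- Between the points of $\Sigma$, the weights $w_i$ and the coordinates of $\xi_i$ are $C^1$ and monotone.
- The bounded path $Q$ satisfies (1) at distance at least $h$ from $\Sigma$.

Let $\chi$ be an $h$-smooth function with values in $[0,1]$ that vanishes within $h$ of $\Sigma$ and equals one beyond $3h$. Then $\chi Q$ is $h$-smooth, $\int_I(1-\chi)\le Ch$, and $\chi$ has total variation at most $C$.

*Step 4: the remainder does not accumulate.* Put $\psi_i=\phi\chi w_i$. Integration by parts along the moving atom gives
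$$\int\psi_i\,\dot e(t,\xi_i(t))\,dt=-\int\dot\psi_i\,e(t,\xi_i(t))\,dt-\int\psi_i\,\nabla_\xi e(t,\xi_i(t))\cdot\dot\xi_i\,dt .$$
Both $\psi_i$ and $\xi_i$ have total variation at most $C$. By (7), the right side is $O(h^q)$.

Let $\sigma(t)=\min_{\xi\in B}\dot f\ge0$ and $A=\int\phi\chi\sigma$. Since $\dot P=\dot f-\dot e$, inequality (10) yields
$$\int\phi\chi\,\ell(Q-\dot P)\le\ell(1)(Ch^q-A). \tag{11}$$

We also have $\|\pi Q-\pi\dot P\|\le2K$, $\min_BQ=0$ and $|\min_B\dot P-\sigma|\le C_0h^{q-1}$. Since $h^{q-1}\le CK$, these imply
$$\|Q-\dot P\|\le C(K+\sigma). \tag{12}$$

*Step 5: the path.* Put $\theta=\min\{1,C_0h^{q-1}\Delta/A\}$, with $\theta=1$ if $A=0$. Define
$$G=(1-\theta\chi)\bar G+\theta\chi Q .$$
This path is $h$-smooth and takes values in $V_+$. By (12),
$$\int\phi\|G-\dot P\|\le C(K\Delta+\theta A)\le CE ,$$
so it is admissible. By (11),
$$\int\phi\,\ell(G-\dot P)\le\ell(1)\Big\{C_0h^{q-1}\int\phi(1-\theta\chi)-\theta A+Ch^q\Big\}.$$
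If $\theta=1$, the first term in braces is $O(h^q)$. If $\theta<1$, it is at most $\theta A$. In both cases (9) holds. ■

### B.4 Proof of Theorem 2(b)

Call the first three covariates $t,y,z$. Put
$$h=\frac1{2m},\quad M=\lfloor h^{-\gamma}\rfloor,\quad\omega=4\pi M,\quad a=\omega h^q,\quad\eta=\frac h\omega ,$$
$$Y=\frac{y-1/2}{\eta}-3,\quad\zeta=\frac{z-1/2}{h},\quad W=1+\zeta^2,\quad b=\sqrt2\cos\omega t .$$
Let $\chi=\chi_0(\omega(y-1/2))$, where $\chi_0$ is smooth, compactly supported, takes values in $[0,1]$ and equals one on $[-1,1]$. For large $m$ we have $\omega h\le1$.

*Step 1: the function.* Define
$$f=at(WY^2-2\zeta Y+1)-2\sqrt2\,h^q\chi Y\sin\omega t+h^q\,\frac{2\sqrt2\,\zeta\chi\sin\omega t+\frac12\chi^2\sin2\omega t}{W}.$$
Direct calculation gives
$$\partial_tf=a\,\frac{(WY-\zeta-b\chi)^2+1-\chi^2}{W}\ge0 .$$
The three terms of $f$ have $C^q$ norms of order at most $\omega^3h^{q-4}$, $\omega^qh^{q-1}$ and $1$. All three are bounded, by the definition of $\gamma$.

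The construction uses polynomial data that force a rational correction. A related phenomenon for linear equations is studied by Fefferman & Kollár (2013).

*Step 2: one increment.* Let $g\in D_{m,l}\cap K^p$, and fix the remaining covariates off the knots. The interior of the square $[1/2,1/2+h]^2$ in $(y,z)$ meets no knot line, and $\chi=1$ on the square.

Let $v$ be $g$ minus the first two terms of $f$, taken right continuous in $t$. On the square, $v(t,\cdot)$ is a polynomial of bounded degree, and
$$|v|\le E:=\|f-g\|_\infty+Ch^q .$$

The interval $[1/4,3/4]$ contains $M$ periods of $b$. Divide it into $JM$ intervals $[t_i,t_{i+1}]$ of length $\delta=1/(2JM)$. Let $b_i$ be the average of $b$ on the $i$th interval, and put $v_i=v(t_{i+1},\cdot)-v(t_i,\cdot)$. Monotonicity of $g$ gives
$$v_i\ge-a\delta\{WY^2-2(\zeta+b_i)Y+1\}.$$

Choose $Y=(\zeta+b_i)/W$. This corresponds to $y\in(1/2,1/2+6\eta)$. By Markov's inequality for polynomials, moving to $y=1/2$ changes $v_i$ by at most $CE\eta/h=CE/\omega$. Therefore, for $0\le\zeta\le1$,
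$$v_i(1/2,\zeta)+\frac{CE}\omega\ge a\delta\,r_{b_i}(\zeta),\qquad r_b(\zeta)=\frac{2b\zeta+b^2-1}{1+\zeta^2}. \tag{13}$$

The left side of (13) is a polynomial of bounded degree, and no $r_b$ is a polynomial. By compactness in $|b|\le\sqrt2$, the integral of the left side over $[0,1]$ exceeds that of the right side by at least $c_1a\delta$. The constant $c_1>0$ does not depend on $J$.

*Step 3: summation.* The $v_i$ telescope, so
$$2E+CJE\ge\frac a2\Big(c_1+\frac1{JM}\sum_i\int_0^1r_{b_i}\Big).$$
The $b_i$ average to zero. The average of $b_i^2$ does not depend on $M$ and tends to one as $J\to\infty$. For a large fixed $J$, the bracket is therefore at least $c_1/2$, and $E\ge ca$.

Since $a/h^q=\omega\to\infty$, we conclude that $\|f-g\|_\infty\ge ch^{q-\gamma}$. Dividing $f$ by a constant places it in $\Im^{p,q}$. ■

### B.5 Proof of Theorem 3

Write $\|\cdot\|_n$ for the empirical norm, and $\Pi_U$ for the empirical projection on a space $U$.

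*(a)* Put $m_n=\lceil n^{1/(2\bar\rho+d)}\rceil$ and $r_n=m_n^{-\bar\rho}$, so that $r_n^2\asymp m_n^d/n$. Let $f=f_n$ be the function from B.2 for $m=m_n$. Theorem 1(b) settles all $m\le m_n$. By construction, $\partial^pf\ge c_0>0$ where $x_d\ge3/4$.

Now let $m>m_n$ and $m^d\le n/\log^2n$. With probability tending to one, every cell of every such grid holds between $1$ and $2nm^{-d}$ observations, by Chernoff's bound. On this event (A3) gives
$$\|\hat f_m-f\|_n\le C(\|\hat f_m-f\|_2+m^{-q}),\qquad m^{-q}=o(r_n). \tag{14}$$

Consider two nonrandom subspaces of $S_{m,l}$.

- $U_1$ is spanned by at least $cm^d$ B-splines with disjoint supports inside $\{x_d>3/4\}$.
- Fix $i$ with $p_i\ge1$. $U_2$ is spanned by at least $cm^{d-1}$ B-splines in the variables other than $x_i$, again with disjoint supports.

Given the design, $n\|\Pi_{U_j}\varepsilon\|_n^2$ is chi-squared with $\dim U_j$ degrees of freedom. With probability tending to one, it exceeds $\frac12\dim U_j$ for both $j$ and all $m$ considered.

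Suppose that small perturbations of $\hat f_m$ in every direction of $U_j$ remain in $K^p$. The first order conditions then give $\Pi_{U_j}(\hat f_m-f)=\Pi_{U_j}\varepsilon$, and so
$$\|\hat f_m-f\|_n^2\ge\frac{\dim U_j}{2n}. \tag{15}$$
This always applies to $U_2$, which $\partial^p$ annihilates. Together with (14), it settles the case $m^{d-1}\ge m_n^d$.

In the remaining case $m\le m_n^2$. Suppose that $\|\hat f_m-f\|_2\le\epsilon_0r_n$, since otherwise there is nothing to prove. By (A3) and $\bar\rho\ge d+2k$,
$$|\partial^p(\hat f_m-f)|\le Cm^k(m^{d/2}\epsilon_0r_n+m^{-q})\le C\epsilon_0+o(1).$$
For small $\epsilon_0$ this is below $c_0/2$. Since $l\ge k$, each element of $U_1$ has a bounded $p$th derivative. Hence (15) applies to $U_1$, and (14) gives $\|\hat f_m-f\|_2\ge cr_n$.

*(b)* Since $m^d\log n/n\to0$, the empirical and $L_2$ norms are equivalent on $S_{m,l}$ with probability tending to one (Belloni, Chernozhukov, Chetverikov & Kato 2015). Projection on a closed convex set is nonexpansive. So for every $g\in S_{m,l}\cap K^p$,
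$$\|\hat f_m-g\|_n\le\|f-g\|_\infty+\|\Pi_{S_{m,l}}\varepsilon\|_n .$$
Thus $\|\hat f_m-f\|_2=O_P(e_{m,l}+\sqrt{m^d/n})$. Apply Theorem 1(a). ■

### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Changing the sign of $f$ if necessary, assume $\sigma_p=1$. Let
$$P=\sum_{\alpha\ne p}\sigma_\alpha M_{|\alpha|}x^\alpha ,$$
where the sum is over the system. Choose the positive constants $M_k,M_{k-1},\dots,M_1$ successively large. Then $\partial^pP=0$, and $\sigma_\alpha\partial^\alpha P\ge1$ for every other $\alpha$ in the system.

If $f\in\Im^{p,q}$, then $f+P$ satisfies the whole system and has bounded $C^q$ norm. If $g$ satisfies the system, then $g-P$ is a piecewise polynomial in $K^p$. The lower bounds therefore transfer.

For the upper bound, include $\alpha=p$ in the sum defining $P$. Take $s$ from (A2) with $r=q$, and use $s+Cm^{k-q}P$. ■

**Corollary 2.** The upper bounds follow from Lemma 1 and B.1, B.3.

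For the lower bounds, note that B.2 and B.4 use the restriction and the error of $g$ only on $\Omega_0=[\frac1{4d},1-\frac1{4d}]^d$. Fix $\delta>0$ and a large $r$, and put $m_1=\lceil m^{1+\delta}\rceil$. Take the function $f$ constructed for $m_1$ and $l=r$.

Let $g\in K^p$ be a polynomial of degree at most $m$ with $\|g-f\|_\infty\le1$. Let $\psi$ be an interior cutoff equal to one on $\Omega_0$. Bernstein's inequality gives $\|\psi g\|_{C^r}\le Cm^r$. By (A2), if $r$ is large there is $s\in S_{m_1,r}$ with $\|\psi g-s\|_{C^k}\le Cm_1^{-q}$.

The spline $s+Cm_1^{-q}x^p$ satisfies the restriction on $\Omega_0$ and is within $Cm_1^{-q}$ of $g$ there. The lower bounds for splines are of larger order than $m_1^{-q}$, so they apply to $g$ with $m_1$ in place of $m$. Since $\delta$ is arbitrary, the claim follows. ■
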